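# Correlated Equilibria Beyond Trees: When Local Models Are Exact

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kakade, Kearns, Langford and Ortiz gave two local models for the correlated equilibria of a graphical game. One is a Markov network, stated to capture all equilibrium payoffs on every graph. The other is a linear program, shown to capture them on trees. We ask on which graphs each model is exact, and find the same answer for both: precisely the dually chordal graphs. In particular, their representation theorem is false as stated, already on the four-cycle. On every connected graph outside this class, both models fail on an open set of games, and in some games they miss by essentially the whole payoff range. We also determine how far the models must be enlarged to become exact. Finally, we prove that restricted forms of both results hold on all graphs.

**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; G.2.2 [Graph Theory]

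**General Terms:** Theory, Economics

**Keywords:** Correlated Equilibria, Markov Networks, Dually Chordal Graphs, Brambles

## 1. INTRODUCTION

In a graphical game, payoffs and incentives depend only on the joint play within each neighborhood. [Kakade et al.(2003)] drew two conclusions from this. Their representation theorem (their Theorem 4; see also [Kearns(2007)]) says that every correlated equilibrium has the same payoffs as one that factors into potentials on the neighborhoods. Their algorithmic theorem says that, on trees, a linear program over neighborhood marginals describes all equilibrium payoffs. The first is asserted for every graph, so it appears that cycles obstruct computation but not representation.

We ask exactly which graphs support each conclusion. Later work took other routes. An exact correlated equilibrium can be found in polynomial time on any graph, but the output is a global mixture [Papadimitriou and Roughgarden(2008)] [Jiang and Leyton-Brown(2015)]. Optimizing over equilibria is tractable at bounded treewidth and NP-hard in general [Papadimitriou and Roughgarden(2008)]. These results do not say whether the local models are correct on a given graph.

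Our first main result is that the two conclusions hold on the same graphs, the *dually chordal* ones. This is the sufficient condition that Kakade et al. mention in passing for their linear program. Both failures come from one kind of equilibrium, in which groups of players take turns and no player can see every group. A Markov network must then sometimes give the turn to nobody, while the linear program can give that event negative probability.

Our second main result measures the failure and the cost of repairing it. On every connected graph that is not dually chordal, there is a game in which a mediator can pay everyone 1, yet every equilibrium representable as a local Markov network pays everyone 0. Allowing potentials on arbitrary sets of $\kappa$ players removes such games if and only if the square of the graph has treewidth below $\kappa$. So on every graph, exact representation of all games requires factors as large as those of a junction tree. The same threshold governs the linear program.

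Our third main result concerns what remains true on arbitrary graphs. In almost every game, the payoffs of exact Markov network equilibria are dense among equilibrium payoffs. Also, given a fully mixed Nash equilibrium, every solution of the linear program can be rounded to an exact equilibrium that retains a fixed fraction of each player's gain. The fraction does not depend on the number of players. By comparison, in general succinct games it is NP-hard even to beat the worst coarse correlated equilibrium [Barman and Ligett(2015)].

The probabilistic background is classical. Consistent marginals always extend to a joint distribution exactly when their scopes are acyclic [Vorob'ev(1962)], and treewidth governs local consistency methods for constraint satisfaction [Atserias et al.(2007)] [Carbonnel et al.(2022)]. A limit of factorizing distributions need not factorize [Moussouris(1974)] [Geiger et al.(2006)]. That is the gap in Lemma 3 of Kakade et al., whose maximum entropy proof needs Lagrange multipliers that may not exist. These facts alone do not answer our question. A counterexample must satisfy incentive constraints, and must exclude every equilibrium with the same $n$ payoffs, whatever its marginals.

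## 2. BACKGROUND AND PRELIMINARIES

### 2.1 Graphical Games and Local Models

Throughout, $G$ is a connected graph on $n\ge2$ players, each with finitely many actions. The neighborhood $N(i)$ consists of $i$ and its neighbors, and $d=\max_i|N(i)|$. The restriction $a^i$ of a profile $a$ to $N(i)$ is the *pattern* at $i$. Player $i$ receives the real payoff $M_i(a^i)$. A distribution $P$ is a *correlated equilibrium* (CE) if, for every player $i$ and all actions $b,b'$ of $i$,

$$\sum_{a^i:\,a_i=b}P(a^i)\,\big(M_i(a^i[i:b'])-M_i(a^i)\big)\le0, \tag{1}$$

where $[i:b']$ replaces the action of $i$ by $b'$.

DEFINITION 1. *A* scope system *is a family $\mathcal H$ of sets of players such that each neighborhood lies in some member. A distribution* factorizes over $\mathcal H$ *if it is a product of nonnegative functions $\psi_h(a_h)$, $h\in\mathcal H$. A solution of the* local program *of $\mathcal H$ is a family of distributions $\mu_h$, one on the actions of each scope, that agree on intersections and satisfy (1).*

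For $\mathcal N=\{N(1),\dots,N(n)\}$, these are the local Markov networks and the linear program of Kakade et al.

DEFINITION 2. *$\mathcal H$* represents *a game if every CE has the same expected payoffs as some CE that factorizes over $\mathcal H$. It is* tight *for the game if every solution of its local program has the expected payoffs of some CE. It is* exact *if it has both properties for every game on $G$.*

### 2.2 Tree Decompositions and Brambles

The square $G^2$ joins two players if they lie in a common neighborhood. The graph $G$ is *dually chordal* if $G^2$ is chordal and each clique of $G^2$ lies in a neighborhood. This class includes trees and interval graphs. See [Brandstädt et al.(1998)] for equivalent definitions.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Every clique lies in a bag, and a chordal graph has a decomposition whose bags are cliques. The *treewidth* is the least possible maximum bag size, minus one. The *tree-length* is the least possible maximum bag diameter, measured in the graph [Dourisboure and Gavoille(2007)].

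A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A set *hits* the bramble if it meets every member. A graph has treewidth at least $\kappa$ if and only if it has a bramble that no set of at most $\kappa$ vertices hits [Seymour and Thomas(1993)]. All brambles below are brambles of $G^2$.

The first lemma is the standard junction tree argument.

LEMMA 1. *If $G^2$ has a tree decomposition in which each bag lies in a scope of $\mathcal H$, then $\mathcal H$ is exact.*

PROOF. A solution $\mu$ of the local program gives consistent distributions on the bags. Root the tree, and sample each bag conditionally on its intersection with its parent. The resulting distribution factorizes over the bags and has the prescribed bag marginals. Each $N(i)$ is a clique of $G^2$, so it lies in a bag. The distribution is therefore a CE with the payoffs of $\mu$. This proves tightness, and taking $\mu$ to be the marginals of a CE proves representation. □

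LEMMA 2. *If $G$ is not dually chordal, there is a bramble of $k\ge3$ disjoint sets $B_1,\dots,B_k$ that no neighborhood hits, together with distinct players $o_1,\dots,o_k$ such that $N(o_j)$ meets every member except $B_j$.*

PROOF. If some clique of $G^2$ lies in no neighborhood, take its vertices as singletons. Otherwise $G^2$ has a chordless cycle of length at least four, which we split into three arcs. A neighborhood is a clique of $G^2$, so it contains at most two vertices of this cycle. In either case no neighborhood hits the family.

Pass to a minimal subfamily with this property. Minimality provides the players $o_j$, which are distinct because they miss different members. Any two members meet a common neighborhood, so $k\ge3$. □

## 3. CORRELATED EQUILIBRIA BEYOND TREES: OBSTRUCTIONS

### 3.1 Taking Turns

We begin with a counterexample that can be checked by hand. Place six drivers on the octahedron, so that each is adjacent to all the others except its opposite. Each either waits ($a_i=0$) or goes ($a_i=1$). Let $s_i$ count the neighbors of $i$ who go, fix a small $\delta>0$, and set

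$$M_i=\mathbf 1[s_i\le1]+\delta\,a_i\,\big(4-5\cdot\mathbf 1[s_i=1]\big).$$

At any profile, add up what the waiting drivers would each gain by going. With one driver going, the sum is $4\delta-4\delta=0$. With all six going, it is empty. With two going, it is $6\delta$ or $16\delta$. In the remaining cases every term is positive.

By (1), every CE is therefore supported on profiles where exactly one or all six go, and the constraints for waiting hold with equality. These equalities say that each driver's probability of going alone is the average of its neighbors' probabilities. So the six probabilities are equal. Conversely, every such distribution satisfies (1).

The CE thus form a segment. At one end the drivers take turns and each earns more than 1. At the other, all go and each earns $4\delta$. Whenever turns have positive probability, every driver sometimes sees its whole neighborhood wait. A local Markov network must then give positive probability to everyone waiting, which no CE does. Hence the worst CE is the only one that is a local Markov network.

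The same idea applies to any bramble $B_1,\dots,B_k$. Give player $i$ the action $0$, and an action $j$ for each $B_j$ containing $i$. In the *turn* $x^j$, the members of $B_j$ play $j$ and everyone else plays $0$. Let $x^0$ be the zero profile. A pattern is *legal* if it is the restriction of one of $x^0,\dots,x^k$. For $0\le\eta\le1$, define a signed measure of total mass one by

$$\nu_\eta(x^j)=\frac1{k-\eta}\quad(1\le j\le k),\qquad \nu_\eta(x^0)=\frac{-\eta}{k-\eta}.$$

LEMMA 3. *Suppose no scope of $\mathcal H$ hits the bramble.*

1. *A profile whose patterns are all legal is one of $x^0,\dots,x^k$.*
2. *If $Q$ factorizes over $\mathcal H$ and gives every turn positive probability, then $Q(x^0)>0$.*
3. *The marginal of $\nu_\eta$ on each scope is a probability distribution.*

PROOF. Suppose all patterns are legal and someone plays $j\ge1$. A legal pattern containing $j$ is a restriction of $x^j$. Since $B_j$ is connected in $G^2$, all its members play $j$. If another action $l\ge1$ were played, then $B_j$ and $B_l$ would be disjoint. Some neighborhood would meet both, and its pattern would be illegal. This proves the first claim.

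Each scope misses some $B_j$, and on that scope $x^0$ agrees with $x^j$. So every factor of $Q$ is positive at $x^0$. Likewise, on that scope the mass of $x^j$ absorbs the negative mass of $x^0$. □

### 3.2 Neighborhood Models and Dually Chordal Graphs

We can now classify the graphs on which the original models are correct. The classification holds with two actions, and it is unchanged if we ignore a measure-zero set of games for each choice of action sets.

THEOREM 4. *(Characterization) The following are equivalent:*

1. *$G$ is dually chordal;*
2. *$\mathcal N$ represents every two-action game on $G$;*
3. *$\mathcal N$ is tight for every two-action game on $G$.*

*If they hold, $\mathcal N$ is exact. Otherwise both properties fail on a nonempty open set of games with at most three actions per player. On the four-cycle, two actions suffice for this.*

PROOF. If $G$ is dually chordal, apply Lemma 1 to a decomposition of $G^2$ into cliques. Otherwise take the sets $B_j$ and the *observers* $o_j$ of Lemma 2. The sets are disjoint, so we may rename every nonzero action 1 and give all players the actions $\{0,1\}$.

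Let $L=2(k+1)$. Every player receives $-L$ at an illegal pattern. At a legal pattern it receives 0, except that $o_j$ receives 1 at the pattern of $x^{j+1}$. Here indices are cyclic in $1,\dots,k$. Let $P=\nu_0$, the uniform distribution on turns.

*Incentives.* Call a player *lonely* if it belongs to $\bigcup_jB_j$ and none of its neighbors does. There are three cases.

- A lonely player is not an observer, so it receives its maximum payoff at every legal pattern.
- A switch from 1 to 0 at a legal pattern produces an illegal pattern or the zero pattern. It gains nothing.
- For a player who is not lonely, a switch from 0 to 1 is illegal in some turn. If the player lies in no $B_j$, or has a neighbor in its own $B_j$, any turn in which it plays 0 will do. Otherwise use the turn of a neighbor's set. The switch loses at least $L$ in that turn and gains at most 1 in each other turn, so the constraint is strict.

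Thus $P$ is a CE, and the marginals of $\nu_\eta$ solve the local program for small $\eta>0$.

*Payoffs.* The total payoff is 1 at each turn, 0 at $x^0$, and negative elsewhere, by Lemma 3. A distribution with the payoffs of $P$ is therefore supported on turns. The observers' payoffs determine the probability of each turn, so that distribution is $P$. By Lemma 3, $P$ does not factorize, and condition 2 fails. The total payoff of $\nu_\eta$ is $k/(k-\eta)>1$, so condition 3 fails too.

*An open set.* If there are lonely players, first add an action 2 and an extra turn. In this turn the lonely players play 0 and all others play 2. Declare its patterns legal. A lonely player has a neighbor outside $\bigcup_jB_j$, so $n>k$. We can therefore appoint a new observer, who receives 1 at the pattern of the extra turn.

In the extra turn, every edge has an endpoint playing 2. By connectivity, this turn is the only new profile with all patterns legal. A lonely player's switch from 0 to 1 is now illegal in the extra turn. A switch from 0 to 2 is illegal in every old turn, unless all the player's neighbors are lonely, in which case it is illegal in a neighbor's turn. A switch away from a nonzero action still produces an illegal pattern or the zero pattern.

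In either case there are now $K\le k+1$ turns and $K$ observers. Let $P$ be uniform on the turns, and define $\nu_\eta$ with $K$ in place of $k$. A small bonus for playing a nonzero action makes every constraint for a used action strict. So arbitrarily near our game there is an open set of games in which $P$ is a CE and $\nu_\eta$ is feasible for small $\eta>0$.

In these games, the observers' payoffs on the turns form a matrix close to a permutation matrix. After slightly reweighting the observers, the weighted total payoff is exactly 1 on each turn and below $1/2$ elsewhere. The argument about payoffs now applies to this weighted total. On the four-cycle the sets $B_j$ are the four vertices, so nobody is lonely. □

### 3.3 Larger Scopes and Complete Failure

The octahedron lost far more than a single payoff vector. To obtain that behavior in general, we use a game that fixes each player's beliefs about its neighbors. It combines the quadratic scoring rule with side bets, in the manner of [Crémer and McLean(1988)].

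LEMMA 5. *(Rigidity) Let $\mu$ be a consistent family of distributions on the scopes of $\mathcal H$, over finite sets of "regular" actions, each of which has positive probability. Let $\delta>0$. One can add actions and choose payoffs in $[-\delta,1+\delta]$ so that:*

1. *$\mu$ solves the local program and pays every player 1 in expectation.*
2. *In every CE, almost surely either all actions are regular or none is. In the second case every player receives 0.*
3. *In every CE, a player told a regular action has the same conditional distribution over its neighbors' actions as under $\mu$.*

The construction is given in the appendix. Applied to turns, it yields our second main result.

THEOREM 6. *(Complete Failure) Suppose some bramble is hit by no scope of $\mathcal H$ and by no pair of players. Then for every $\delta>0$ there are two games on $G$, with payoffs in $[-\delta,1+\delta]$, such that:*

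1. *In the first, some CE pays every player 1, and every CE that factorizes over $\mathcal H$ pays every player 0.*
2. *In the second, some solution of the local program pays every player 1, and every CE pays every player 0.*

PROOF. For $0\le\eta<1$, apply Lemma 5 to the marginals of $\nu_\eta$. Let $Q$ be a CE of the resulting game. A regular profile in its support has only legal patterns, so it is one of $x^0,\dots,x^k$. Write $Q_j=Q(x^j)$.

For each $j\ge1$, choose a player $c_j\notin B_j$ adjacent in $G$ to $B_j$. Such a player exists unless $B_j$ contains everyone, and we may discard such a member beforehand. Let $J_j=\{l\ge1:c_j\notin B_l\}$. Player $c_j$ is told 0 at $x^0$ and at the turns in $J_j$, and its pattern at $x^j$ occurs at none of the other profiles. Part 3 of Lemma 5 therefore gives

$$(|J_j|-\eta)\,Q_j=Q_0+\sum_{l\in J_j}Q_l\qquad(1\le j\le k). \tag{2}$$

Take $\eta=0$ and consider any real solution of (2). Let $j$ and $j'$ index the minimum and maximum of $Q_1,\dots,Q_k$. Equation $j$ gives $Q_0\le0$, and equation $j'$ gives $Q_0\ge0$. Hence $Q_0=0$, every index in $J_j$ attains the minimum, and every index in $J_{j'}$ attains the maximum. These two sets intersect because $\{c_j,c_{j'}\}$ does not hit the bramble. So the solutions are the multiples of $(0,1,\dots,1)$.

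By Lemma 3, a factorizing CE must correspond to the zero multiple, and then it pays 0. The distribution $\nu_0$ is a CE paying 1. This proves the first claim.

We have also shown that (2) has rank $k$ at $\eta=0$. It retains this rank for small $\eta>0$, so its solutions are then the multiples of $(-\eta,1,\dots,1)$. Only the zero multiple is nonnegative, so every CE pays 0. The marginals of $\nu_\eta$ solve the local program and pay 1. □

We say that $\mathcal H$ *fails completely* when both conclusions of Theorem 6 hold.

THEOREM 7. *(Necessary Scopes) For every connected graph $G$:*

1. *$\mathcal N$ is exact if $G$ is dually chordal, and fails completely otherwise.*
2. *For $\kappa\ge d$, the system of all sets of at most $\kappa$ players is exact if $G^2$ has treewidth below $\kappa$, and fails completely otherwise.*
3. *If $G$ has tree-length $\ell$, the system of balls of radius $r\ge1$ is exact when $r\ge\ell+1$, and fails completely when $6r+2<\ell$.*

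PROOF. No pair of players hits three disjoint sets, so the first claim follows from Lemma 2 and Theorems 4 and 6. The second follows from Lemma 1, Theorem 6 and the theorem of Seymour and Thomas, since $\kappa\ge2$.

For the third, take a decomposition of $G$ with bags of diameter at most $\ell$, and add to each bag its neighbors. This is a decomposition of $G^2$ whose bags lie in balls of radius $\ell+1$. So Lemma 1 applies when $r\ge\ell+1$.

Now suppose $6r+2<\ell$. We use the layering construction of [Chepoi and Dragan(2000)]. Fix a root, and let depth mean distance from it. Call two vertices of depth $D$ equivalent if they are joined by a path whose vertices have depth at least $D$. The neighbors of a class at the preceding depth all lie in one class. Adding those neighbors to each class therefore gives a tree decomposition of $G$, and increases diameters by at most 2. Hence some class contains vertices $u,v$ at distance greater than $6r$. Their depth $D$ exceeds $3r$.

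Fix shortest paths from the root to $u$ and to $v$, and define three sets:

- $X$ consists of the vertices of depth at least $D-2r$ on the path to $u$.
- $Y$ consists of the corresponding vertices for $v$, together with a simple $u$–$v$ path of depth at least $D$, with $u$ removed.
- $Z$ consists of all vertices of depth less than $D-2r$.

These sets are disjoint, connected and pairwise adjacent. A ball of radius $r$ that meets $Z$ contains no vertex of depth $D$ or more. If it also met $X$ and $Y$, the distance from $u$ to $v$ would be at most $2r+2r+2r$. So no ball hits this bramble, and Theorem 6 applies. □

In particular, a fixed radius suffices for a family of graphs if and only if the family has bounded tree-length.

## 4. CORRELATED EQUILIBRIA BEYOND TREES: POSITIVE RESULTS

### 4.1 Representation in Generic Games

Theorem 4 rules out representing every equilibrium payoff in almost every game. Theorem 6 rules out approximating every equilibrium payoff, by exact equilibria, in every game. Making both concessions gives a true statement.

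The proof reads dual variables as Markov chains, following [Hart and Schmeidler(1989)] and [Myerson(1997)]. Related genericity results appear in [Viossat(2010)].

THEOREM 8. *(Generic Representation) Take any game on any graph, and add a term $c_i(a_i)$ to the payoff of each player $i$. For Lebesgue almost every $c$, each CE in the relative interior of the CE polytope has the same neighborhood marginals as a CE that factorizes over $\mathcal N$. Consequently, in almost every game, the payoffs of such equilibria are dense among CE payoffs.*

PROOF. Let $S_i(c)$ be the set of actions that $i$ uses in some CE. The tuple $(S_i(c))_i$ takes finitely many values, each on a semialgebraic set. Boundaries of semialgebraic sets have measure zero, so the tuple is locally constant at almost every $c$. Fix such a $c$, absorb it into the payoffs, and put $S=\prod_iS_i(c)$.

We claim that every $z\in S$ has positive probability in some CE. Otherwise, Farkas' lemma gives numbers $\lambda_i(b,b')\ge0$ such that, for every profile $a$,

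$$g(a):=\sum_i\sum_{b'}\lambda_i(a_i,b')\big(M_i(a^i[i:b'])-M_i(a^i)\big)\ \ge\ \mathbf 1[a=z].$$

Regard $\lambda_i$ as the rates of a continuous-time Markov chain on the actions of $i$. Let $\tau_i(b)$ be its expected time to reach a recurrent state from $b$. Then

$$\sum_{b'}\lambda_i(b,b')\big(\tau_i(b')-\tau_i(b)\big)=-\mathbf 1[b\text{ is transient}].$$

Subtracting $\epsilon\tau_i(a_i)$ from $M_i$ therefore changes $g$ to $g+\epsilon\mathbf 1[a_i\text{ is transient}]$. By (1), this function has nonpositive expectation in every CE of the perturbed game. So those equilibria use no transient action of $i$. For small $\epsilon>0$ the set $S_i$ is unchanged, and thus $z_i$ is recurrent.

Choose for each $i$ a stationary distribution $\pi_i$ with $\pi_i(z_i)>0$. Stationarity makes the expectation of $g$ under $\prod_i\pi_i$ zero. This contradicts $g\ge\mathbf 1[a=z]$ and proves the claim.

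A CE $P$ in the relative interior therefore has support exactly $S$, and the argument of Kakade et al. is now valid. Maximize entropy among distributions on $S$ with the neighborhood marginals of $P$. The maximizer is positive on $S$, since otherwise a small step toward $P$ would increase its entropy. By the Lagrange conditions, its logarithm on $S$ is a sum of neighborhood functions. Since $S$ is a product set, the maximizer factorizes over $\mathcal N$. It is a CE by (1). □

### 4.2 Rounding the Linear Program

The local program is also correct near any fully mixed Nash equilibrium, in a region whose size does not shrink with $n$. The rounding below follows the idea used by [Håstad(2000)] to beat a random assignment in bounded-occurrence constraint satisfaction. Here all marginals must move by exactly the same fraction, so that (1) is preserved.

THEOREM 9. *(Rounding) Let $p=\prod_up_u$ be a Nash equilibrium in which every action has probability at least $\alpha$, where $0<\alpha\le1/2$. Put $t=\alpha^d/d^4$. For every solution $\mu$ of the local program of $\mathcal N$, there is a CE whose neighborhood marginals are those of $(1-t)p+t\mu$. It can be computed from $p$ and $\mu$ in polynomial time.*

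PROOF. For each set $T$ contained in a neighborhood, define

$$f_T(a)=\mathbf E_{y\sim\mu_T}\prod_{u\in T}\left(\frac{\mathbf 1[y_u=a_u]}{p_u(a_u)}-1\right).$$

Consistency of $\mu$ makes this unambiguous. Averaging over any one coordinate of $T$ under $p$ sends $f_T$ to zero, and $|f_T|\le(1/\alpha-1)^{|T|}$. Expanding a product gives

$$\sum_{T\subseteq N(i)}f_T(a)=\frac{\mu(a^i)}{p(a^i)}. \tag{3}$$

Assign each nonempty $T$ to one owner $i$ with $T\subseteq N(i)$. Let $g_i$ be $\alpha^d$ times the sum of the $f_T$ owned by $i$. Then $g_i$ has mean zero under $p$, and $|g_i|\le1$ by the binomial theorem.

Greedily color the players with $d^4$ colors so that players of the same color are at distance at least five. For each color $\chi$, put

$$Q_\chi(a)=p(a)\prod_{i\text{ of color }\chi}\big(1+g_i(a)\big).$$

The factors involve disjoint neighborhoods, so $Q_\chi$ is a distribution. Any $N(j)$ meets at most one of these neighborhoods. Hence the marginal of $Q_\chi$ on $N(j)$ has density $1+\alpha^d\sum_Tf_T$ with respect to $p$, where the sum is over nonempty $T\subseteq N(j)$ whose owner has color $\chi$.

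By (3), the average of the $Q_\chi$ has the required marginals. It satisfies (1) because $p$ and $\mu$ do. The construction uses only local tables. Sets $T$ containing a one-action player have $f_T=0$ and can be skipped, so the work is polynomial. □

Given $p$, the program therefore decides on any graph whether correlation can improve welfare, or can improve every player's payoff. Optimizing and then rounding obtains at least a fraction $t$ of the best welfare gain.

The exponential dependence on $d$ in Theorem 9 is necessary. For odd $d\ge3$, take the complete graph on $d+1$ players minus a perfect matching, with two actions, zero payoffs and $p_u(0)=\alpha$. Let $\mu$ be the marginals of $\nu_1$ for the bramble of singletons. If $w$ has exactly three ones, the nonnegative function $\mathbf 1[a=0]+\mathbf 1[a=w]$ has degree at most $d$, so it is a sum of neighborhood functions. Its mean is $-1/d$ under $\mu$ and at most $2\alpha^{d-2}$ under $p$. This forces $t\le2d\alpha^{d-2}$.

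## 5. DISCUSSION AND EXTENSIONS

Our negative results on representation concern exact equilibria. Mixing a CE with a little uniform noise gives it full support. The maximum entropy argument then yields a local Markov network that satisfies (1) approximately and has nearly the same payoffs. As the noise vanishes, any limit point is a CE with the original marginals and all the conditional independences of $G^2$. So the independence statement in the discussion of Kakade et al. is correct. It is the description by local potentials that can be lost in the limit.

Two questions remain. First, the games in part 2 of Theorem 7 may have exponentially many actions, because brambles may have exponentially many members. We do not determine the corresponding graph-by-graph threshold for two actions. Second, for an arbitrary scope system, Lemma 1 gives a sufficient condition and Theorem 6 gives an obstruction. They match for neighborhoods and for sets of bounded size. We do not know whether representing every game and being tight for every game are equivalent for all scope systems.

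## 7. APPENDIX

**Proof of Lemma 5:** Let $R_i$ be the set of regular actions of $i$, and let $Y_i$ be the set of regular joint actions of its neighbors. For $b\in R_i$, let $q_b$ be the conditional distribution on $Y_i$ given $b$ under $\mu$. Norms below are Euclidean. Choose $0<\gamma\le1$ no larger than any nonzero distance $\|q_b-q_{b'}\|$ between two beliefs of the same player.

For each $b\in R_i$ and $z\in Y_i$, add an action $(b,z)$. It plays the role of $b$ together with a bet against $z$. For $y\in Y_i$, define the scores

$$s_i(b,y)=2q_b(y)-\|q_b\|^2,\qquad s_i((b,z),y)=s_i(b,y)+\gamma\big(q_b(z)-\mathbf 1[y=z]\big).$$

Put $\beta=\delta/3$. If the neighbors play $y\in Y_i$, player $i$ receives $1+\beta(s_i-\mathbf E_\mu s_i)$. If some neighbor plays an added action, player $i$ receives $-\beta$ for a regular action and 0 for an added one. Regular scores lie in $[-1,1]$ and all scores lie in $[-2,2]$, so the payoffs lie in $[-\delta,1+\delta]$.

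Under $\mu$ each player's expected payoff is 1. Given the recommendation $b$, switching to a regular action $b'$ changes the expected score by $-\|q_b-q_{b'}\|^2$. Switching to $(b',z)$ changes it by

$$-\|q_b-q_{b'}\|^2+\gamma\big(q_{b'}(z)-q_b(z)\big),$$

which is nonpositive by the choice of $\gamma$. This proves part 1.

Now let $Q$ be any CE, and fix $i$ and $b\in R_i$. Let $Q(b,z)$ be the probability that $i$ plays $b$ and its neighbors play $z$, and put $\sigma=\sum_{z\in Y_i}Q(b,z)$. Let $\rho$ be the probability that $i$ plays $b$ while some neighbor plays an added action. Constraint (1) for the switch from $b$ to $(b,z)$, divided by $\beta$, reads

$$\gamma\big(q_b(z)\,\sigma-Q(b,z)\big)+\rho\le0.$$

Summing over $z\in Y_i$ gives $\rho=0$. The left sides are then nonpositive and sum to zero, so $Q(b,z)=q_b(z)\sigma$ for every $z$. This proves part 3.

Since $\rho=0$, a player using a regular action almost surely has only neighbors using regular actions. Because $G$ is connected, either all actions are regular or none is. In the latter case every player receives 0, which proves part 2. □
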